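\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\rev}{\mathsf{rev}}
\newcommand{\ratio}{\mathsf{ratio}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Local Search for Hierarchical Clustering\\ with Data-Independent Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jowhari (2024) showed that a hierarchy on $n$ points which no nearest neighbor interchange can improve earns at least $1/3$ of the optimal Moseley--Wang revenue. In this paper, we determine how much this guarantee can be raised by allowing other moves. We consider every neighborhood that depends on the current tree but not on the similarities, and we judge it by its worst local optimum.

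Our main result is a tight trade-off. For $2\le t\le n/1024$, the best revenue guarantee of a neighborhood with at most $n(en/t)^t$ trees is $\frac13+\Theta(\sqrt{t/n})$. Thus the best guarantee at polynomial size is $\frac13+\Theta(n^{-1/2})$, and no neighborhood of size $2^{o(n)}$ improves on the interchange by a constant, even for $0,1$ similarities. For Dasgupta's cost, the best approximation factor at size $n(en/t)^t$ lies between $\Omega\big((n/t)/\log^4(n/t)\big)$ and $O(n/t)$.

Both positive results come from one simple move, which pulls at most $t$ points out of a cluster. Repeated interchanges are much weaker: allowing $\sqrt n/\log n$ of them in one step still gives only $\frac13+O(1/n)$ for the revenue and $\Theta(n)$ for the cost.
\end{abstract}

\section{Introduction}

A hierarchical clustering describes a data set at all resolutions at once. Formally, an \emph{HC tree} of order $n$ is an unordered rooted tree with leaf set $[n]=\{1,\dots,n\}$ in which every internal node has two children. The leaves below a node form a \emph{cluster}. Such trees are usually built by repeated merging or splitting. One can also start from a whole tree and rearrange it for as long as this helps. This paper asks what the latter approach can guarantee.

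\subsection{The cost and the revenue of a hierarchy}

The input is a symmetric similarity function $w\ge0$ on the pairs of $[n]$, where $n\ge3$, with total weight $W=\sum_{i<j}w(i,j)>0$. Write $T_{i,j}$ for the smallest cluster of $T$ that contains $i$ and $j$. The cost of Dasgupta \cite{Das16} and the revenue of Moseley and Wang \cite{MW17} are
\[
\cost(T)=\sum_{i<j}w(i,j)\,|T_{i,j}|,\qquad
\rev(T)=\sum_{i<j}w(i,j)\,(n-|T_{i,j}|).
\]
They add up to $nW$, so they have the same optimal trees. We write $T^*$ for one of these.

An \emph{interchange} replaces a subtree of the form $((A,B),C)$ by $((A,C),B)$ or $((B,C),A)$. Jowhari analyzed local search with this move and proved the following.

\begin{fact}[\cite{Jow24}]\label{fact:jow}
If no interchange increases the revenue of $T$, then $\rev(T)\ge\frac{n-2}{3}W\ge\frac13\rev(T^*)$. Every tree returned by the average link algorithm satisfies this hypothesis.
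\end{fact}

\subsection{Local search with larger neighborhoods}

A tree admits only $2n-4$ interchanges, so it is natural to seek a better guarantee from more moves. One could make several interchanges at once, swap distant subtrees, or prune and regraft subtrees as in phylogenetics \cite{AS01}. The next definition covers all of these.

\begin{definition}
A \emph{neighborhood} $\cN$ assigns to each HC tree $T$ of order $n$ a set $\cN(T)$ of HC trees of order $n$, without reference to $w$. Its \emph{size} is $\max_T|\cN(T)|$. A tree $T$ is \emph{$\cN$-optimal} for $w$ if no tree in $\cN(T)$ has larger revenue. We set
\[
\ratio(\cN)=\inf\frac{\rev(T)}{\rev(T^*)},\qquad \gap(\cN)=\sup\frac{\cost(T)}{\cost(T^*)},
\]
taken over all similarity functions $w$ and all trees $T$ that are $\cN$-optimal for $w$.
\end{definition}

The trees in $\cN(T)$ need not resemble $T$, and $\cN$ need not be symmetric or efficiently computable. We write $\cI_r(T)$ for the set of trees reachable from $T$ by at most $r$ interchanges. Our positive results use a different move. Let $T|_S$ be the tree obtained from $T$ by keeping only the leaves in $S$; its clusters are the nonempty intersections of $S$ with clusters of $T$.

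\begin{definition}
Let $A$ be a cluster of $T$ and let $\emptyset\ne S\subsetneq A$. The \emph{extraction} of $S$ from $A$ replaces the subtree on $A$ by $(T|_S,\,T|_{A\setminus S})$. The set $\cE_t(T)$ consists of the results of all extractions with $|S|\le t$.
\end{definition}

The size of $\cE_t$ is at most $n\sum_{s\le t}\binom ns$, and hence at most
\[
M(n,t)=n\,(en/t)^t .
\]
We measure all neighborhoods on this scale. Polynomial size corresponds to constant $t$, and size $2^{o(n)}$ corresponds to $t=o(n)$.

\paragraph{Our contributions.}
Let $t$ be an integer with $2\le t\le n/1024$. Our main result (Theorem~\ref{thm:main}) and its counterpart for the cost (Theorem~\ref{thm:cost}) say that every neighborhood $\cN$ of size at most $M(n,t)$ has
\[
\ratio(\cN)\le\frac13+O\Big(\sqrt{t/n}\Big),\qquad
\gap(\cN)=\Omega\Big(\frac{n/t}{\log^4(n/t)}\Big).
\]
Extraction matches the first bound up to the constant in the second term, and the second bound up to the logarithmic factor (Theorem~\ref{thm:extract}):
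\[
\ratio(\cE_t)\ge\frac13+\frac1{48}\sqrt{t/n},\qquad \gap(\cE_t)\le 18\,n/t .
\]
So exponential size is necessary and sufficient for improving the constant in Fact~\ref{fact:jow}. For example, steps made of $o(n/\log n)$ prune-and-regraft moves do not improve it.

Local search is proposed in \cite{Jow24} as a post-processing step for linkage algorithms. We show that starting from the average link tree does not avoid the barrier. For every neighborhood of size $2^{o(n)}$, this tree can be a strict local optimum with only $\frac13+o(1)$ of the optimal revenue (Theorem~\ref{thm:al}).

Finally, an explicit example gives $\ratio(\cI_r)\le\frac13+O(\delta)$ and $\gap(\cI_r)=\Omega(1/\delta)$, where $\delta=1/n+(r\log n)^2/n^2$ (Theorem~\ref{thm:ball}). Thus extracting two points has a better revenue guarantee than making $o(n^{3/4}/\log n)$ interchanges at once.

All of these results concern the worst-case quality of local optima. We make no claim about convergence time, or about searches that use $w$ to construct their neighborhoods.

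\subsection{Related Works}

Moseley and Wang \cite{MW17} proved the ratio $1/3$ for average link. Apart from \cite{Jow24}, the closest work to ours is by Charikar, Chatziafratis and Niazadeh \cite{CCN19}, who showed that average link can earn as little as $\frac13+O(n^{-1/3})$ of the optimum. Together with Fact~\ref{fact:jow}, this already shows that the constant $1/3$ is tight for a single interchange. Their instance is a grid whose rows and columns are cliques, and the instance in Section~\ref{sec:main} is a randomized and reweighted version of it. What is new is the proof that the bad tree then withstands an arbitrary list of competitors, with the right dependence on the length of the list. We know of no earlier bounds of this kind for either objective.

Other algorithms do much better in polynomial time. The revenue can be approximated within $0.585$ \cite{AAV20}, and the cost within $O(\sqrt{\log n})$ \cite{CC17,CKMM18}. Our analysis of extraction borrows the case distinction on the value of the optimum from \cite{CCN19}, and the partition into maximal clusters of bounded size from \cite{CC17}. Interchanges have also been used to optimize hierarchies under other criteria \cite{AK14,MSW17}.

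Lower bounds against all data-independent neighborhoods go back to Savage, Weiner and Bagchi \cite{SWB76}, who showed that exact local search for the traveling salesman problem needs exponential size. For \textsc{Max 2-Sat}, Khanna, Motwani, Sudan and Vazirani \cite{KMSV98} showed that flipping $o(n)$ variables at a time has the same asymptotic guarantee as flipping one.

\section{Analyzing arbitrary neighborhoods}\label{sec:main}

In this section we prove the limit on the revenue guarantee. We first fix some notation. We write $w(A)$ for the total weight of the pairs inside $A$, and $w(A,B)$ for the total weight between disjoint sets $A$ and $B$. We write $\rev_w$ when the weight function needs to be named. This is linear in $w$, and we also use it for signed weights. Let $\one_V$ give weight $1$ to the pairs inside $V$ and $0$ to all others. Hidden constants are absolute.

For a triple $X$, exactly one of its pairs $\{i,j\}$ has the third point outside $T_{i,j}$. We call $p_T(X)=w(i,j)$ the \emph{payoff} of $X$. For a point $v$, let $\cP_v(T)$ be the family of maximal clusters of $T$ that avoid $v$. It is a partition of $[n]\setminus\{v\}$. The following facts are standard; see \cite{Das16,CCN19}.

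\begin{observation}\label{obs:rev}
For every weight function $w$,
\[
\rev_w(T)=\sum_{|X|=3}p_T(X)=\sum_{v\in[n]}\ \sum_{A\in\cP_v(T)}w(A).
\]
If $V$ is a cluster of $T$, then $\rev_{\one_V}(T')\le\rev_{\one_V}(T)\le\binom n3$ for every tree $T'$, with equalities when $V=[n]$.
\end{observation}

\begin{proof}
Each of the three expressions counts $w(i,j)$ once for every $v\notin T_{i,j}$. Under $\one_V$, a triple has payoff at most $1$, and payoff $0$ unless it has at least two points in $V$. In $T$, all triples with at least two points in $V$ have payoff $1$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $2\le t\le n/1024$, and let $\cN$ be a neighborhood of size at most $M(n,t)$. There are a similarity function $w$ and an $\cN$-optimal tree $T$ with
\[
\rev(T)\le\Big(\frac13+O\big(\sqrt{t/n}\big)\Big)\rev(T^*).
\]
If $t\ge n^{1/3}$, then $w$ can be chosen with values in $\{0,1\}$.
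\end{theorem}

We will divide the points into rows and color each row at random. Almost all the weight joins points of equal color, but $T$ clusters the points by row. A competing tree can profit from the colors only by breaking rows. Since it is fixed before the colors are drawn, its profit is very unlikely to cover even a small weight placed inside the rows. This must also hold for competitors very close to $T$, so we need to bound the profit in proportion to the damage done to the rows.

The proof uses two lemmas. We state them in a setting general enough for Section~\ref{sec:cost}. Fix disjoint \emph{rows} in $[n]$, each of size $b=k\mu$ for positive integers $k$ and $\mu$, and let $V$ be their union. A random coloring $c:R\to[k]$ of a row is \emph{admissible} if it always uses each color $\mu$ times and
\begin{equation}\label{eq:adm}
\E\prod_{i\in S}\gamma(c(i))\le\Big(\frac1k\sum_{a=1}^k\gamma(a)\Big)^{|S|}
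\end{equation}
for all $S\subseteq R$ and all $\gamma:[k]\to(0,\infty)$. Maclaurin's inequality \cite{HLP52} says that the expected product of $s$ numbers drawn without replacement from a list of positive numbers is at most the $s$-th power of the mean of the list. So a uniformly random coloring that uses each color $\mu$ times is admissible.

Give the rows independent admissible colorings. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, with mean $\bar e$. For $A\subseteq[n]$, define
\[
x(A)=\sum_{i\in A\cap V}(e_{c(i)}-\bar e),\qquad
\rho(A)=\sum_{\text{rows }R}\min\{|A\cap R|,|R\setminus A|\}.
\]
The vector $x(A)$ is the color imbalance of $A$, and $\rho(A)$ measures how badly $A$ breaks the rows. Since $x(R)=0$, we have $x(A\cap R)=-x(R\setminus A)$ for each row. In particular, $\|x(A)\|_1\le2\rho(A)$.

\begin{lemma}\label{lem:conc}
Let $k\ge2$ and fix $A\subseteq[n]$.
\begin{enumerate}
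\item[(i)] For $\tau\ge1$, we have $\Pr\big[\|x(A)\|_2^2>20\tau\rho(A)\big]\le k^{-\tau}$.
\item[(ii)] If $A$ lies in one row and $0<m\le\mu$, then $\Pr\big[\|x(A)\|_\infty>2\sqrt{\mu m}\big]\le2ke^{-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=\rho(A)$. If $\rho=0$ then $x(A)=0$, so assume $\rho\ge1$. Let $g\in\mathbb R^k$, and let $\bar g$ be the mean of its coordinates. Jensen's inequality and then the AM--GM inequality give
\[
\frac1k\sum_a e^{\pm(g_a-\bar g)}\le\Big(\frac1k\sum_a e^{g_a}\Big)\Big(\frac1k\sum_a e^{-g_a}\Big)\le\Big(\frac1k\sum_a\cosh g_a\Big)^2 .
\]
In each row, apply (\ref{eq:adm}) to the smaller of $A\cap R$ and $R\setminus A$, with $\gamma(a)=e^{g_a-\bar g}$ or $\gamma(a)=e^{-(g_a-\bar g)}$ respectively. Since the rows are independent,
\begin{equation}\label{eq:mgf}
\E\, e^{\langle g,x(A)\rangle}\le\Big(\frac1k\sum_a\cosh g_a\Big)^{2\rho}.
\end{equation}

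For (ii), take $g=\pm\theta e_a$ with $\theta=\sqrt{m/\mu}\le1$. As $2\rho\le k\mu$ and $\cosh\theta\le1+\theta^2$, the right side of (\ref{eq:mgf}) is at most $e^{\mu\theta^2}=e^m$. Markov's inequality gives $\Pr[\pm x_a(A)>2\sqrt{\mu m}]\le e^{m-2m}$. Now sum over the $2k$ choices of sign and color.

For (i), let $Y_0=0,Y_1,Y_2,\dots$ be the simple random walk on $\mathbb Z^k$, and put $s=2\rho$ and $\lambda=(\ln k)/(8s)$. The right side of (\ref{eq:mgf}) equals $\E\,e^{\langle g,Y_s\rangle}$. Averaging (\ref{eq:mgf}) over a centered Gaussian vector $g$ with covariance $2\lambda I$, we get
\[
\E\,e^{\lambda\|x(A)\|_2^2}\le\E\,e^{\lambda\|Y_s\|_2^2}.
\]
Let $\lambda_j=(2-j/s)\lambda$. For $1\le j\le s$,
\[
\E\big[e^{\lambda_j\|Y_j\|_2^2}\,\big|\,Y_{j-1}=u\big]=e^{\lambda_j+\lambda_j\|u\|_2^2}\cdot\frac1k\sum_a\cosh(2\lambda_ju_a).
\]
Here $|2\lambda_ju_a|\le4\lambda s=\frac12\ln k$. Using $\cosh\xi\le1+\frac12\xi^2e^{|\xi|}$ and $8\lambda s=\ln k\le\sqrt k$, we obtain
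\[
\frac1k\sum_a\cosh(2\lambda_ju_a)\le1+\frac{8\lambda^2}{\sqrt k}\|u\|_2^2\le e^{(\lambda/s)\|u\|_2^2}.
\]
Hence $\E\,e^{\lambda_j\|Y_j\|_2^2}\le e^{2\lambda}\,\E\,e^{\lambda_{j-1}\|Y_{j-1}\|_2^2}$. Since $\lambda_s=\lambda$, iterating gives $\E\,e^{\lambda\|Y_s\|_2^2}\le e^{2\lambda s}=k^{1/4}$. By Markov's inequality, the probability in (i) is at most $k^{1/4-5\tau/4}\le k^{-\tau}$.
\end{proof}

Next we define two weight functions. Let $y(i,j)=1$ if $i$ and $j$ lie in the same row. If $i$ and $j$ lie in two different rows, let $z(i,j)=k-1$ when $c(i)=c(j)$, and $z(i,j)=-1$ otherwise. All other values of $y$ and $z$ are zero.

Let $R_v$ be the row containing $v$, with $R_v=\emptyset$ if $v\notin V$. Given the coloring, call a tree $T'$ \emph{$(\alpha,\beta)$-typical} if for every $v\in[n]$ and every $A\in\cP_v(T')$,
\[
\|x(A\setminus R_v)\|_2^2\le\alpha\,\rho(A\setminus R_v)\qquad\text{and}\qquad\|x(A\cap R_v)\|_\infty\le\beta .
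\]
There are fewer than $n^2$ such pairs $(v,A)$.

\begin{lemma}\label{lem:stable}
Suppose every row is a cluster of $T$. Then $\rev_z(T)=0$. If moreover $T'$ is $(\alpha,\beta)$-typical, where $\alpha,\beta\ge0$, and $\eta\ge(2\alpha+8\beta)/\mu$, then
\[
\rev_{z+\eta y}(T')\le\rev_{z+\eta y}(T).
\]
\end{lemma}

\begin{proof}
For points in different rows we have $z(i,j)=k\langle e_{c(i)}-\bar e,\,e_{c(j)}-\bar e\rangle$. Therefore
\begin{equation}\label{eq:z}
z(A)=k\sum_{\{R,R'\}}\langle x(A\cap R),x(A\cap R')\rangle ,
\end{equation}
where the sum is over unordered pairs of distinct rows. A set $A\in\cP_v(T)$ contains or avoids each row other than $R_v$. So at most one of the vectors $x(A\cap R)$ is nonzero, and $z(A)=0$. By Observation~\ref{obs:rev}, $\rev_z(T)=0$.

Now let $A\in\cP_v(T')$ and $A'=A\setminus R_v$. Separating the terms of (\ref{eq:z}) that involve $R_v$, we get
\[
z(A)\le\frac k2\|x(A')\|_2^2+k\,\|x(A\cap R_v)\|_\infty\|x(A')\|_1\le k\Big(\frac\alpha2+2\beta\Big)\rho(A').
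\]
With $Q=\sum_v\sum_{A\in\cP_v(T')}\rho(A\setminus R_v)$, this gives
\begin{equation}\label{eq:gain}
\rev_z(T')\le k\Big(\frac\alpha2+2\beta\Big)Q\le\frac{\eta b}{4}\,Q .
\end{equation}

It remains to bound the loss in $\rev_y$. This revenue counts the choices of a pair $\{i,j\}$ inside a row $R$ and a point $v$ outside the smallest cluster containing the pair. In every tree there are exactly $\binom b3$ such choices with $v\in R$, one for each triple in $R$. For $v\notin R$, the tree $T$ counts every pair in $R$. The tree $T'$ misses the pairs separated by $\cP_v(T')$, and their number is
\[
\frac12\sum_{A\in\cP_v(T')}|A\cap R|\,|R\setminus A|\ \ge\ \frac b4\sum_{A\in\cP_v(T')}\min\{|A\cap R|,|R\setminus A|\}.
\]
Summing over $v$ and over the rows $R\ne R_v$ yields $\rev_y(T)-\rev_y(T')\ge bQ/4$. Together with (\ref{eq:gain}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
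Let $\varepsilon=\sqrt{t/n}$. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise any $0,1$ function and $T=T^*$ will do. Set
\[
k=\lceil1/\varepsilon\rceil,\qquad\mu=\lceil1000t/k\rceil,\qquad b=k\mu,\qquad h=\min\{k,1000t\}.
\]
Then $32\le k\le2/\varepsilon$ and
\begin{equation}\label{eq:hb}
b\le hb\le h(1000t+k)\le2000kt\le4000\,\varepsilon n .
\end{equation}
Take $\lfloor n/b\rfloor$ rows of size $b$, and fix a tree $T$ in which $V$ and all rows are clusters. This also fixes $\cN(T)$. Now color the rows independently and uniformly, using each color $\mu$ times per row, and put
\[
w=\one_V+z+(h-1)y .
\]
So pairs inside a row have weight $h$, pairs of equal color in different rows have weight $k$, and all other pairs have weight $0$. If $t\ge n^{1/3}$, then $k\le2\sqrt{n/t}\le2t$. In that case $h=k$, and $w/k$ has values in $\{0,1\}$.

We first show that $T$ is $\cN$-optimal for some coloring. Let $D=(en/t)^t$. This increases with $t$ on $[1,n]$, so $D>n$. Also $k^3\ge ek^2\ge en/t$, so $k^{3t}\ge D$. The bound $\|x(A\cap R_v)\|_\infty\le\mu$ always holds, because each coordinate is a difference of two numbers in $[0,\mu]$. By Lemma~\ref{lem:conc}(i) with $\tau=12t$, a fixed tree fails to be $(240t,\mu)$-typical with probability at most
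\[
n^2k^{-12t}\le n^2D^{-4}<\frac1{nD}=\frac1{M(n,t)} .
\]
Hence some coloring makes every tree in $\cN(T)$ typical. Fix this coloring. Lemma~\ref{lem:stable} applies with $\eta=h-1$ provided that $h\ge480t/\mu+9$. This holds because $480t/\mu\le\min\{0.48k,\,480t\}$ and $k\ge32$. By that lemma and Observation~\ref{obs:rev}, $T$ is $\cN$-optimal.

We now compare $T$ with the optimum. Since $\rev_z(T)=0$ and $y$ has total weight at most $nb/2$, inequality (\ref{eq:hb}) gives
\[
\rev(T)\le\binom n3+\frac{hb\,n^2}2\le\Big(\frac16+O(\varepsilon)\Big)n^3 .
\]
The weight between any two rows is $k\cdot k\mu^2=b^2$, and all of it joins points of equal color. Each color class has at most $n/k\le\varepsilon n$ points. A tree in which the color classes are clusters therefore shows that
\[
\rev(T^*)\ge(1-\varepsilon)n\cdot\frac{|V|(|V|-b)}2\ge\Big(\frac12-O(\varepsilon)\Big)n^3 ,
\]
where we used $|V|>n-b$ and (\ref{eq:hb}). Dividing the two bounds completes the proof.
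\end{proof}

\section{The Average Link tree can be a bad local optimum}

In this section we show that the bad tree can be the output of the average link algorithm. This algorithm starts from singletons and repeatedly merges two current clusters $A,B$ that maximize $w(A,B)/(|A||B|)$.

\begin{theorem}\label{thm:al}
There is a constant $c_0>0$ such that the following holds. Let $n^{1/3}\le t\le c_0n$, and let $\cN$ have size at most $M(n,t)$. There is a similarity function on which average link, with any tie-breaking, returns a tree $T$ such that $\rev(T)\le\big(\frac13+O(\sqrt{t/n})\big)\rev(T^*)$ and every tree in $\cN(T)\setminus\{T\}$ has strictly smaller revenue than $T$.
\end{theorem}

\begin{proof}
Take $T$ and $w$ from the proof of Theorem~\ref{thm:main}, where now $h=k$. Add to $w$ the function $u(i,j)=1/(n|T_{i,j}|)$. This changes every revenue by at most $n^2$, so the bound on the ratio remains valid. In every triple, the pair that $T$ chooses is strictly the heaviest under $u$. A tree is determined by its choices on triples, so $T$ is the unique maximizer of $\rev_u$. This gives the strict inequalities.

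We show by induction that average link, run on $w+u$, forms only clusters of $T$. For current clusters $A$ and $B$, let $A\vee B$ be the smallest cluster of $T$ containing both. The average of $u$ between them is $1/(n|A\vee B|)$. There are three phases.
\begin{itemize}
\item While some row is unfinished, two clusters in the same row have $w$-average $k$ and $|A\vee B|\le b$. Any other two clusters in $V$ have $w$-average at most $k$ and $|A\vee B|>b$. The remaining pairs have $w$-average $0$. So the merge takes place inside a row.
\item When all rows are finished but $V$ is not, two clusters in $V$ have $w$-average $1$, and the remaining pairs have $w$-average $0$. So the merge takes place inside $V$.
\item When $V$ is finished, all $w$-averages are $0$, and all pairs are eligible.
\end{itemize}
In each phase the algorithm minimizes $|A\vee B|$ among the eligible pairs. If $A\vee B$ contained a third current cluster, one of its two children would contain two current clusters, and these would form a better eligible pair. Hence $A\cup B=A\vee B$ is a cluster of $T$.
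\end{proof}

\section{A lower bound for the cost function}\label{sec:cost}

The estimates of Section~\ref{sec:main} only give $\gap(\cN)=\Omega(\sqrt{n/t})$, because the tree that clusters by color cuts the long rows near its root. In this section we use many levels of rows and colors. The good tree then cuts the levels in the opposite order to the bad tree, and pays little for each of them.

\begin{theorem}\label{thm:cost}
Let $2\le t\le n/1024$. Every neighborhood $\cN$ of size at most $M(n,t)$ has $\gap(\cN)=\Omega\big((n/t)/\log^4(n/t)\big)$.
\end{theorem}

\begin{proof}
As before, let $D=(en/t)^t>n$. Set
\[
\Lambda=\log_2(n/t),\qquad m=7\ln D,\qquad\mu=\lceil(200\Lambda)^2m\rceil=O(t\Lambda^3).
\]
If $\mu>n/2$, the claim follows from $\gap(\cN)\ge1$. Otherwise let $L=\lfloor\log_2(n/\mu)\rfloor$, so that $1\le L\le\Lambda$. Choose a set $V$ of $\nu=\mu2^L>n/2$ points and halve it repeatedly. For $0\le\ell\le L$, this partitions $V$ into \emph{blocks of level $\ell$}, each of size $\mu2^\ell$. Fix a tree $T$ in which all blocks are clusters.

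We define random colorings $c_\ell:V\to\{0,1\}^\ell$, for $0\le\ell<L$, that use each color $\mu$ times in each block of level $\ell$. The coloring $c_0$ is constant. In a block of level $\ell\ge1$, each color of $c_{\ell-1}$ appears on a group of $2\mu$ points. To obtain $c_\ell$, append $0$ to the color of a uniformly random half of the group and $1$ to the color of the other half. Do this independently for all groups.

The restrictions of $c_\ell$ to different blocks of level $\ell$ are independent. They are also admissible. Indeed, Maclaurin's inequality in each group gives, for every $S\subseteq V$,
\[
\E\Big[\prod_{i\in S}\gamma(c_\ell(i))\,\Big|\,c_{\ell-1}\Big]\le\prod_{i\in S}\gamma'(c_{\ell-1}(i)),\qquad\text{where }\gamma'(a)=\frac{\gamma(a0)+\gamma(a1)}2 .
\]
The functions $\gamma$ and $\gamma'$ have the same mean, so (\ref{eq:adm}) follows by induction on $\ell$.

For a block $B$ of level $\ell\ge1$, regard its two halves as rows, colored by $c_{\ell-1}$ with $k=2^{\ell-1}$ colors. Let $y_B$ and $z_B$ be the corresponding functions from Section~\ref{sec:main}. With $d_\ell=2-\ell/L$, define
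\begin{equation}\label{eq:multi}
w=\one_V+\sum_{\ell=1}^L\ \sum_{B\text{ of level }\ell}\Big(d_\ell\,z_B+\frac1L\,y_B\Big).
\end{equation}
Define the level of a pair in $V$ as the level of the smallest block containing it. A pair of level $\ell$ receives $1+(L-\ell)/L=d_\ell$ from $\one_V$ and the terms $y_B/L$. So pairs of level $0$ have weight $2$. A pair of level $\ell\ge1$ has weight $d_\ell2^{\ell-1}$ if its points agree under $c_{\ell-1}$, and weight $0$ otherwise. In particular, $w\ge0$.

We claim that $T$ is $\cN$-optimal for some choice of colorings. Let $\alpha=40m$ and $\beta=2\sqrt{\mu m}$. For blocks of level $1$ we have $x\equiv0$, so every tree is $(\alpha,\beta)$-typical. For a higher block, Lemma~\ref{lem:conc} with $\tau=2m$ shows that a fixed tree fails to be typical with probability at most $n^2(k^{-2m}+2ke^{-m})\le3n^3e^{-m}$. There are fewer than $n$ such blocks and at most $nD$ trees in $\cN(T)$, so the total failure probability is at most $3n^5D^{-6}<1$. Fix colorings with no failure. We have
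\[
\frac{2\alpha+8\beta}\mu=80\frac m\mu+16\sqrt{\frac m\mu}\le96\sqrt{\frac m\mu}\le\frac1{2L}\le\frac1{d_\ell L}.
\]
Thus Lemma~\ref{lem:stable}, with $\eta=1/(d_\ell L)$, applies to every summand of the double sum in (\ref{eq:multi}). Observation~\ref{obs:rev} applies to $\one_V$. This proves the claim.

Finally we compare costs. For $\ell\ge1$, the pairs of level $\ell$ have total weight
\[
2^{L-\ell}\,d_\ell\,(\mu2^{\ell-1})^2\le\mu\nu2^{\ell-1}.
\]
For $\ell=L$ the left side is $\nu^2/4$, so $\cost(T)\ge\nu^3/4$. Each $c_\ell$ refines $c_{\ell-1}$, so some tree has all color classes of $c_0,\dots,c_{L-1}$ as clusters. In that tree, a pair of level $\ell\ge1$ with positive weight lies in a cluster of size $\nu/2^{\ell-1}$. Hence each such level costs at most $\mu\nu^2$. The same holds for level $0$, whose total weight is at most $\mu\nu$. We conclude that
\[
\frac{\cost(T)}{\cost(T^*)}\ge\frac{\nu}{4(L+1)\mu}=\Omega\Big(\frac n{t\Lambda^4}\Big).\qedhere
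\]
\end{proof}

\section{Local search with extractions}

In this section we prove the guarantees for $\cE_t$. They show that Theorem~\ref{thm:main} is tight, and that Theorem~\ref{thm:cost} is tight up to its logarithmic factor.

\begin{theorem}\label{thm:extract}
Let $2\le t\le n/1024$, and let $T$ be $\cE_t$-optimal for a similarity function $w$. Then
\[
\rev(T)\ge\Big(\frac13+\frac1{48}\sqrt{\frac tn}\Big)\rev(T^*)\qquad\text{and}\qquad\cost(T)\le\frac{18n}t\,\cost(T^*).
\]
\end{theorem}

\begin{proof}
We begin with the revenue. Let $p_v$ be the total payoff of the triples containing $v$, so that $\sum_vp_v=3\rev(T)$. Let $\mathrm{vol}(S)=\sum_{i\in S}\sum_{j\ne i}w(i,j)$. Extract a set $S$ with $1\le|S|\le t$ from the cluster $[n]$. Triples inside $S$ or inside its complement keep their payoff. The other triples had total payoff at most $\sum_{v\in S}p_v$. Their new total payoff is
\[
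(n-|S|)\,w(S)+|S|\,w([n]\setminus S)=n\,w(S)+|S|\,W-|S|\,\mathrm{vol}(S).
\]
By local optimality, this is at most $\sum_{v\in S}p_v$. Summing over any partition $\mathcal S$ of $[n]$ into sets of size at most $s\le t$, we get
\begin{equation}\label{eq:part}
3\rev(T)\ge(n-2s)W+n\sum_{S\in\mathcal S}w(S).
\end{equation}

Let $\varepsilon=\sqrt{t/n}\le1/32$. Suppose first that $\cost(T^*)\ge\varepsilon nW/2$, so that $\rev(T^*)\le(1-\varepsilon/2)nW$. We use (\ref{eq:part}) with $s=1$. Since $2/n\le\varepsilon^2\le\varepsilon/32$,
\[
\frac{3\rev(T)}{\rev(T^*)}\ge\frac{1-\varepsilon/32}{1-\varepsilon/2}\ge1+\frac\varepsilon{16}.
\]

Otherwise, the pairs with $|T^*_{i,j}|\le\varepsilon n$ have total weight at least $W/2$. Partition $[n]$ into the maximal clusters of $T^*$ of size at most $\varepsilon n$. Order each such cluster $K$ at random and cut it into consecutive groups of $t$ points, where the last group may be smaller. Let $i,j\in K$. If $|K|\le t$, they share a group. If $|K|>t$, then $i$ falls in a full group with probability at least $1/2$. Given this, $j$ joins it with probability $(t-1)/(|K|-1)\ge t/(2\varepsilon n)=\varepsilon/2$. So for some outcome the groups contain weight at least $\varepsilon W/8$. Now (\ref{eq:part}) with $s=t$ gives
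\[
3\rev(T)\ge\Big(1-2\varepsilon^2+\frac\varepsilon8\Big)nW\ge\Big(1+\frac\varepsilon{16}\Big)\rev(T^*).
\]
This proves the first inequality.

For the cost, let $\theta=t/n$, and let $\sigma$ range over the numbers $n,n/2,n/4,\dots$ that are at least $2$. Define the sets of pairs
\[
F_\sigma=\big\{\{i,j\}:\sigma/2<|T_{i,j}|\le\sigma\big\},\qquad G_\sigma=\big\{\{i,j\}:|T^*_{i,j}|>\theta\sigma\big\},
\]
and let $f_\sigma$ and $g_\sigma$ be their total weights. We claim that $f_\sigma\le9g_\sigma$.

Let $A$ be a maximal cluster of $T$ of size at most $\sigma$, and let $K$ be a maximal cluster of $T^*$ of size at most $\max\{1,\theta\sigma\}$. Suppose that $S=A\cap K$ contains a pair of $F_\sigma$. Then $|S|\le\theta\sigma\le\min\{t,\sigma/4\}$ and $|A|>\sigma/2$, so we may extract $S$ from $A$. This lowers $|T_{i,j}|$ by at least $\sigma/4$ for the pairs of $F_\sigma$ inside $S$. It raises $|T_{i,j}|$ by at most $\sigma$ for the pairs between $S$ and $A\setminus S$, and it raises no other value. By local optimality, the pairs of $F_\sigma$ inside $S$ have total weight at most $4w(S,A\setminus S)$.

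Every pair of $F_\sigma\setminus G_\sigma$ lies inside such a set $S$. These sets are disjoint, and every pair between $S$ and $A\setminus S$ belongs to $G_\sigma$. Summing over $S$ gives $f_\sigma-g_\sigma\le8g_\sigma$, as claimed. Therefore
\[
\cost(T)\le\sum_\sigma\sigma f_\sigma\le9\sum_{i<j}w(i,j)\sum_{\sigma<|T^*_{i,j}|/\theta}\sigma\le\frac{18}\theta\,\cost(T^*).\qedhere
\]
\end{proof}

\section{Neighborhoods given by the interchange distance}

The set $\cI_r(T)$ is the ball of radius $r$ in the metric on HC trees considered in \cite{Jow24}. In this section we show that these balls are much weaker than their size would allow.

\begin{theorem}\label{thm:ball}
Let $r\ge1$ and $\delta=1/n+(r\log n)^2/n^2$. There are a similarity function and an $\cI_r$-optimal tree $T$ with $\rev(T)=\frac{n-2}3W$ and $\cost(T^*)=O(\delta nW)$. Consequently, $\ratio(\cI_r)\le\frac13+O(\delta)$ and $\gap(\cI_r)=\Omega(1/\delta)$.
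\end{theorem}

\begin{proof}
Let $T$ be the tree in which every prefix $[j]$ is a cluster. Call a pair $i<j$ \emph{light} if $j\le2r$ or $j-i\le r$, and give it weight $1$. For $j>2r$, the pair $\{\lfloor j/2\rfloor,j\}$ is not light; call it \emph{heavy} and give it weight $j-1-r$. All other weights are zero. Then $\sum_{i<j}w(i,j)=j-1$ for each fixed $j$, and $W=\binom n2$.

An interchange changes exactly one cluster. So a tree $T'\in\cI_r(T)$ has all but at most $r$ prefixes as clusters. Fix $j\ge2$, and let $[a]$ be the largest prefix with $a<j$ that is a cluster of $T'$. Then $a\ge j-1-r$. Hence $w(i,j)=1$ for $a<i<j$, which implies $w([a],\{j\})=a$. Also, $|T'_{i,j}|$ is the same for all $i\in[a]$. So the pairs with larger element $j$ contribute to $\rev(T')$ exactly what they would contribute if all weights were $1$. By Observation~\ref{obs:rev}, $\rev(T')=\binom n3=\frac{n-2}3W$. This includes $T'=T$, so $T$ is $\cI_r$-optimal.

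To bound the optimum, arrange $[n]$ as a binary heap in which $\lfloor j/2\rfloor$ is the parent of $j$. Let $H_p$ consist of $p$ and its descendants, so that $|H_p|\le2n/p$. Any two of these sets are nested or disjoint, so some tree $U$ has all of them as clusters. In $U$, a heavy pair costs at most $(j-1)\cdot2n/\lfloor j/2\rfloor\le4n$. The heavy pairs thus cost at most $4n^2$ in total.

For the light pairs, let $p\le2n$ be a power of two. The singletons below $p$ and the sets $H_q$ with $p\le q<2p$ and $q\le n$ partition $[n]$. Each $H_q$ is a union of $O(\log n)$ intervals, one for each depth. This cuts $[n]$ into $O(p\log n)$ intervals, and two points in the same interval have $|U_{i,j}|\le2n/p$. A light pair has $j-i<2r$, so at most $2r^2$ light pairs cross any one boundary between intervals. Hence $O(r^2p\log n)$ light pairs satisfy $2n/p<|U_{i,j}|\le4n/p$, and they cost $O(nr^2\log n)$. Every pair falls in this range for one of the $O(\log n)$ values of $p$. Therefore
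\[
\cost(T^*)\le\cost(U)=O(n^2+nr^2\log^2n)=O(\delta nW).
\]
The two consequences follow from $\rev(T^*)=nW-\cost(T^*)$ and $\cost(T)\ge\frac23nW$.
\end{proof}

Every tree has cost between $2W$ and $nW$. So for $r\le\sqrt n/\log n$, the theorem gives $\gap(\cI_r)=\Theta(n)$, which is the guarantee of an arbitrary tree.

\section{Concluding Remarks}

We determined how the revenue guarantee of the best data-independent neighborhood grows with its size, from polynomial size up to $2^{cn}$ for a small constant $c$. We did the same for Dasgupta's cost, up to a polylogarithmic factor. In particular, the constant that \cite{Jow24} obtains with $2n-4$ neighbors cannot be improved with $2^{o(n)}$ neighbors. Several questions remain.

\begin{itemize}
\item The bounds for the cost differ by a factor of $O(\log^4(n/t))$. Is there a neighborhood of polynomial size with $\gap(\cN)=o(n)$?

\item Theorem~\ref{thm:ball} gives a bound in one direction only. Is $\ratio(\cI_r)\ge\frac13+\Omega(r^2/n^2)$ for $r\le n$?

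\item Our lower bounds assume that moves are judged by the objective itself. Non-oblivious local search \cite{KMSV98} judges them by an auxiliary function, such as $\sum_{i<j}w(i,j)f(|T_{i,j}|)$. Can such a search beat $1/3$ by a constant with a data-independent neighborhood of polynomial size?
\end{itemize}

\end{document}
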